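# A Sharp Stability Threshold for Coordinate-Wise Descent on the Weighted Norm Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yen (2012) computes the weighted $l_1$ and squared $l_2$ norm minimum variance portfolio by alternating a coordinate sweep with an update of the budget multiplier, and observes that the limit is optimal if the iteration converges. I determine how far this proviso can be removed. With $N$ assets, the smallest condition number of the ridge-adjusted correlation matrix at which a strictly complementary solution can be locally unstable is $1+(2\pi+o(1))/\log N$. Damping the multiplier step by $\tau\in(0,1]$ replaces $2\pi$ by $2\pi/\sqrt\tau$. For Gaussian returns and small $N/n$, where $n$ is the sample size, there are covariance matrices tending to the identity for which the algorithm fails to converge with probability tending to one. Instability also occurs in large constant correlation markets made of two consecutive volatility classes of equal size, when the correlation is in $(0,1/2]$ and the $l_1$ penalty is small. No fixed number of forward sweeps with a fixed linear multiplier rule is always stable. One forward sweep followed by one backward sweep is locally stable at every strictly complementary solution.

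**KEYWORDS:** Weighted norm portfolio; Coordinate-wise descent; Inexact Uzawa method; Triangular truncation.

**JEL Codes:** C61, C63, G11.

## 1 Introduction

Norm penalties are a standard way to control estimation error in large portfolios (Brodie et al., 2009; DeMiguel et al., 2009). Yen (2012, Chapter 1) combines an $l_1$ and a squared $l_2$ penalty, and solves the resulting problem with the algorithm of Yen and Yen (2011). It soft-thresholds the weights one at a time and then resets the Lagrange multiplier of the full investment constraint.

With the multiplier held fixed, such sweeps converge (Tseng, 2001). For the joint iteration, Yen (2012, Section 1.5) makes a conditional statement: if the weights and the multiplier converge, they solve the problem. One would hope to drop the condition under the assumptions of that chapter, which keep all eigenvalues of the covariance matrix away from zero and infinity.

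I show that this is impossible, and I find how much stronger the eigenvalue assumption would have to be. The condition number must lie within $(2\pi+o(1))/\log N$ of one. Below this level every strictly complementary solution is locally stable. Just above it, the solution can be unstable even when it is the $1/N$ portfolio from which the algorithm starts. The failure survives sampling error, and it also appears in the constant correlation model.

On a fixed active set, the algorithm is an inexact Uzawa method with one Gauss–Seidel sweep as its inner solver. The standard results for such methods give sufficient conditions, which require the inner solver to be symmetric or accurate enough (Elman and Golub, 1994; Bramble et al., 1997; Zulehner, 2002). Chen et al. (2016) show that cyclic sweeps and multiplier steps can diverge in multi-block ADMM, and Xu and Wang (2026) give a further example. Those examples have fixed dimension and concern a different algorithm. For ADMM, Hong and Luo (2017) obtain convergence under an error bound by taking a sufficiently small multiplier step. I know of no earlier convergence theorem or counterexample for the joint iteration studied here, nor of a matching threshold in terms of dimension, conditioning and step size.

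The logarithm comes from the norm of triangular truncation, for which I use a bound of Mathias (1993). Oswald (1994) shows that this logarithm can slow down the unconstrained Gauss–Seidel method; see also Oswald and Zhou (2017). My main example adapts the classical Hilbert-type matrices behind such results. Sun and Ye (2021) use constant correlation matrices to make cyclic descent slow, and I borrow the geometric form of the eigenvectors from that analysis. In these works the iteration always converges. Here a single linear constraint turns slowness into divergence.

Section 2 describes the algorithm and its basic properties. Section 3 states the main results, and Section 4 concludes. All proofs are collected in the Appendix.

## 2 Methodology

### 2.1 The Problem and the Algorithm

Let $\Sigma=(\sigma_{ij})$ be a positive definite $N\times N$ matrix, and let $\lambda_1,\lambda_2\ge0$. The problem is
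$$\min_w\ w^T\Sigma w+\lambda_1\|w\|_1+\lambda_2\|w\|_2^2\quad\text{subject to }\mathbf 1^Tw=1. \tag{1}$$
Write $\Sigma'=\Sigma+\lambda_2I$, $d_i=\sigma_{ii}+\lambda_2$ and $ST(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$. Throughout, $\kappa$ is the condition number of the correlation matrix of $\Sigma'$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\phi_{\min},\phi_{\max}$ denote extreme eigenvalues.

From a starting point $(w^{(0)},\gamma^{(0)})$, iteration $k$ first sweeps through $i=1,\dots,N$:
$$w_i^{(k)}=\frac1{2d_i}ST\Big(\gamma^{(k-1)}-2\sum_{j<i}\sigma_{ij}w_j^{(k)}-2\sum_{j>i}\sigma_{ij}w_j^{(k-1)},\ \lambda_1\Big). \tag{2}$$
It then sets
$$\gamma^{(k)}=\gamma^{(k-1)}+\tau e^{(k)},\qquad e^{(k)}=\frac{1-\mathbf 1^Tw^{(k)}}{\sum_{i:\,w_i^{(k)}\ne0}(2d_i)^{-1}}. \tag{3}$$
If all weights vanish, I take the sum over all assets. Substituting (2) into equation (1.21) of Yen (2012) shows that Algorithm 1 there is the case $\tau=1$. I allow $0<\tau\le1$, since damping is the obvious remedy for divergence.

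### 2.2 Basic Properties

Let $w^*$ solve (1), with support $S$ and multiplier $\gamma^*$. The KKT conditions are
$$2(\Sigma'w^*)_i=\gamma^*-\lambda_1\operatorname{sign}(w_i^*)\quad(i\in S),\qquad |\gamma^*-2(\Sigma'w^*)_i|\le\lambda_1\quad(i\notin S).$$
I call the solution *regular* if these inequalities are strict. This is strict complementarity.

Near a regular solution, one sweep sets the inactive weights to zero and gives the others their correct signs. To describe the later iterations, put $h=\sum_{i\in S}d_i^{-1}$ and
$$x_i=\sqrt{d_i}\,(w_i-w_i^*),\qquad a_i=(hd_i)^{-1/2}\quad(i\in S),\qquad g=\tfrac12\sqrt h\,(\gamma-\gamma^*).$$
Then $\|a\|=1$. Write the correlation matrix of $\Sigma'_{SS}$ as $C=I+L+L^T$, with $L$ strictly lower triangular. Equations (2) and (3) become exactly
$$(I+L)x^+=ga-L^Tx,\qquad g^+=g-\tau a^Tx^+. \tag{4}$$
Let $T$ be the matrix of the map $(x,g)\mapsto(x^+,g^+)$.

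**Definition 1** *The matrix $T$, and a regular solution that gives rise to it, are stable if the spectral radius of $T$ is less than one. They are unstable if it is greater than one.*

A stable solution attracts all nearby starting points at a geometric rate. Instability can already occur with two assets. If they have equal variances and correlation $r$, then (4) with $\tau=1$ acts on $(x_2,g)$ with determinant $r^2-r/2$. This exceeds one for $r<(1-\sqrt{17})/4\approx-0.78$. The question is whether well conditioned markets are safe.

For a square matrix $X$, define $X^\sharp_{ij}=\operatorname{sign}(i-j)X_{ij}$. Put $K=C^\sharp=L-L^T$.

**Lemma 1** *If $0<\tau\le1$ and $\sqrt\tau\,\|K\|<2\phi_{\min}(C)$, then $T$ is stable for every unit vector $a$.*

Because of the thresholding, instability does not by itself exclude convergence from a given starting point. The next lemma closes this gap.

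**Lemma 2** *Fix $N,\tau,\lambda_1,\lambda_2$ and the starting point. For Lebesgue almost every positive definite $\Sigma$, the solution is regular, and if it is unstable with $|S|\ge3$, the weights $w^{(k)}$ do not converge.*

## 3 Main Results

### 3.1 The Threshold

Let
$$\Lambda_N=\frac1N\sum_{k=1}^N\Big|\cot\frac{(2k-1)\pi}{2N}\Big|=\frac2\pi\log N+O(1).$$

**Theorem 1**

*(a) If $0<\tau\le1$ and $\sqrt\tau\,(\kappa-1)\Lambda_N<4$, every regular solution is stable.*

*(b) For every $\delta>0$ there is $N_0$ with the following property. For all $N\ge N_0$, $\tau\in(0,1]$ and $\lambda_1,\lambda_2\ge0$, there is a positive definite $\Sigma$ with*
$$\kappa\le1+\frac{2\pi+\delta}{\sqrt\tau\,\log N}$$
*whose solution has positive weights and is unstable. For even $N$, the variances can be taken equal and the solution is the $1/N$ portfolio.*

Let $\kappa_N(\tau)$ be the infimum of $\kappa$ over problems whose solution is regular and not stable. Theorem 1 gives
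$$\sqrt\tau\,\big(\kappa_N(\tau)-1\big)\log N\to2\pi,\qquad\text{uniformly in }\tau\in(0,1].$$
Equivalently, for fixed $\kappa>1$ the safe steps are asymptotically those below $4\pi^2/((\kappa-1)\log N)^2$. No step that is independent of $N$ is safe.

Positivity of the weights and instability persist under small changes of $\Sigma$. By Lemma 2, each example therefore has a neighborhood in which, for any given starting point, the algorithm fails to converge for almost every $\Sigma$.

### 3.2 The Sample Covariance Matrix

In applications, $\Sigma$ is replaced by the sample covariance matrix $\hat\Sigma$ of $n$ returns, and the active set is random.

**Theorem 2** *For every $\delta>0$ there are $\rho_0\in(0,1)$ and matrices $\Sigma_N$, defined for large even $N$ and with eigenvalues in $[1,\,1+(2\pi+\delta)/\log N]$, such that the following holds. Suppose that*

1. *the returns are iid $\mathcal N(\mu,\Sigma_N)$, $N\to\infty$ and $N/n\to\rho\in[0,\rho_0]$;*
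2. *the starting point and the penalties are nonrandom, may depend on $n$, and satisfy $\lambda_2\to0$.*

*Then, for the algorithm with $\tau=1$ applied to $\hat\Sigma$, the probability that the weights converge tends to zero.*

There is no restriction on $\lambda_1\ge0$. In particular, the result covers the penalties $\lambda_1=\lambda_2\propto\sqrt{\log N/n}$ in Theorem 1 of Yen (2012). For $\rho>0$ it also satisfies the eigenvalue and growth assumptions made there.

### 3.3 A Constant Correlation Market

The matrices above are built to be extremal. The next result shows that a familiar model is enough to cause instability.

**Theorem 3** *Let $N=2m$, and let all correlations of $\Sigma'$ equal $r\in(0,1)$. Let $d_i=v_1^2$ for $i\le m$ and $d_i=v_2^2$ for $i>m$, where $v_1\ne v_2$ are positive. Suppose that $r,v_1,v_2,\lambda_1$ are fixed, with*
$$\eta:=\frac{(v_1-v_2)^2}{v_1^2+v_2^2}<4(1-r)^2,\qquad 0\le\lambda_1<r\min(v_1,v_2)\,|v_1-v_2|.$$
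*There is a constant $B$ such that, for all large $N$, the solution is regular, is unstable for every $\tau\in[B/N^2,1]$, and is stable for $\tau<4(1-r)^2/(rN)^2$.*

Since $\eta<1$, the first condition always holds when $r\le1/2$. In that range, any difference between the two volatilities makes the original algorithm unstable for small $\lambda_1$ and large $N$. Damping helps only once the step has shrunk to order $N^{-2}$.

### 3.4 Modifying the Algorithm

One might try more sweeps, or a more elaborate multiplier update. A *forward scheme* performs $J\ge1$ sweeps (2) with $\gamma^{(k-1)}$ fixed, and then determines $\gamma^{(k)}$ from
$$\sum_{l=0}^p\alpha_l\gamma^{(k-l)}=\sum_{l=0}^p\beta_le^{(k-l)},\qquad\alpha_0=1,\quad\sum_{l=0}^p\alpha_l=0.$$
The last condition makes the solution a fixed point. The class includes damping, momentum and extrapolation of the multiplier with constant real coefficients.

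**Theorem 4** *For every forward scheme there is a constant $B$ with the following property. For all large even $N$ and all $\lambda_1,\lambda_2\ge0$, some problem with $\kappa\le1+B/\log N$ has the $1/N$ portfolio as its solution, and its local error recursion has a trajectory that does not tend to zero.*

Reversing the direction of the second sweep does restore stability.

**Proposition 1** *Suppose that each iteration sweeps through $1,\dots,N$, then through $N,\dots,1$ with the same multiplier, and then applies (3) with $0<\tau\le1$. For every positive definite $\Sigma$, a regular solution attracts all nearby starting points at a geometric rate.*

## 4 Conclusion

Bounded eigenvalues do not ensure that coordinate-wise descent finds the weighted norm portfolio. Guaranteed local stability ends at condition number $1+(2\pi+o(1))/\log N$, and a backward sweep removes this limit at twice the cost per iteration.

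These results concern the algorithm. They do not contradict the conditional statement of Yen (2012), and they do not show that the algorithm failed on the data used there. The positive statements are local. Global convergence of the two-way algorithm with $\lambda_1>0$ is not settled here, nor is the extension of Theorem 2 to all $\rho<1$.

## 5 Appendix

Auxiliary symbols are local to each subsection, except for those introduced in Sections 5.1 and 5.4.

### 5.1 The Characteristic Function

For $\operatorname{Re}\nu\ge0$, put
$$A(\nu)=\nu C+I+K,\qquad F(\nu)=2+\tau(\nu^2-1)\,a^TA(\nu)^{-1}a.$$
Since $K$ is real and skew-symmetric, $\operatorname{Re}x^*A(\nu)x\ge\|x\|^2$. Hence $\|A(\nu)^{-1}\|\le1$.

**Lemma 3** *The matrix $T$ has an eigenvalue on the unit circle if and only if $F$ has a zero with $\operatorname{Re}\nu=0$. It is unstable if and only if $F$ has a zero with $\operatorname{Re}\nu>0$.*

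**Proof.** An eigenvector $(x,g)$ with eigenvalue $z$ solves
$$\big(z(I+L)+L^T\big)x=ga,\qquad(z-1)g+\tau z\,a^Tx=0. \tag{5}$$
If $z=1$, then $Cx=ga$ and $a^Tx=0$, which force $x=0$ and $g=0$. For $|z|\ge1$ with $z\ne1$, put $\nu=(z+1)/(z-1)$. Then
$$z(I+L)+L^T=\tfrac12(z-1)A(\nu),$$
and eliminating $x$ turns (5) into $gF(\nu)=0$. The map $z\mapsto\nu$ sends the unit circle without $1$ onto the imaginary axis, and its exterior onto $\{\operatorname{Re}\nu>0,\ \nu\ne1\}$. Finally, $F(1)\neq0$. ∎

**Lemma 4** *Consider a sequence of systems (4), of any dimensions, with $\tau\to\tau_0\in(0,1]$. Suppose that, for a constant $\omega>0$ and bounded real vectors $b$,*
$$\|C-I\|+\|Ka-\omega b\|+\|Kb+\omega a\|\to0. \tag{6}$$
*If $\tau_0\omega^2>4$, then $T$ is eventually unstable.*

**Proof.** Put $\zeta=\nu+1$. By (6),
$$A(\nu)(\zeta a-\omega b)=(\zeta^2+\omega^2)a+o(1).$$
Also $a^Tb\to0$, because $a^TKa=0$. Thus, locally uniformly on $\operatorname{Re}\nu>0$,
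$$F(\nu)\to2+\frac{\tau_0(\nu^2-1)\zeta}{\zeta^2+\omega^2}=\frac{\tau_0\nu^3+(2+\tau_0)\nu^2+(4-\tau_0)\nu+2-\tau_0+2\omega^2}{\zeta^2+\omega^2}.$$
A real cubic $\sum c_j\nu^j$ with roots $\nu_1,\nu_2,\nu_3$ satisfies
$$c_2c_1-c_3c_0=-c_3^2(\nu_1+\nu_2)(\nu_1+\nu_3)(\nu_2+\nu_3).$$
This is nonnegative if no root has positive real part. For the numerator above it equals $8-2\tau_0\omega^2<0$. Hence the limit has a zero with $\operatorname{Re}\nu>0$. Hurwitz's theorem and Lemma 3 finish the proof. ∎

### 5.2 Proof of Lemma 1

Put $c=\phi_{\min}(C)\le1$. I first show that $F$ has no zero on the imaginary axis. Clearly $F(0)\ge2-\tau>0$.

Suppose $F(i\theta)=0$ for a real $\theta\ne0$. Write $A(i\theta)^{-1}a=q+ip$ with $p,q$ real. Then
$$(I+K)q-\theta Cp=a,\qquad\theta Cq+(I+K)p=0, \tag{7}$$
$$a^Tp=0,\qquad a^Tq=\mu:=\frac2{\tau(1+\theta^2)}.$$
Here $p\ne0$, since otherwise (7) gives $q=0$. Write $q=u-tp$ with $u\perp p$. Then $a^Tu=\mu$, so $\|u\|\ge\mu>0$.

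Let $e=p/\|p\|$, $f=u/\|u\|$ and $R=\|u\|/\|p\|$, and put
$$\alpha=e^TCe,\qquad\beta=e^TCf,\qquad\delta=f^TCf,\qquad k=e^TKf.$$
Taking inner products of both equations in (7) with $p$ and $q$ gives
$$\theta R\beta=\theta t\alpha-1,\qquad Rk=\theta\alpha+t,\qquad Rk=\theta(R^2\delta-2tR\beta+t^2\alpha)-t,$$
$$\|p\|^2+\|q\|^2=\mu.$$
The first three identities imply $R^2\delta=\alpha(1+t^2)$. Squaring and adding the first two then gives
$$k^2=\theta^2(\alpha\delta-\beta^2)+\delta/\alpha. \tag{8}$$
The fourth reads $\mu=\|u\|^2(1+\delta/\alpha)\ge\mu^2(1+\delta/\alpha)$. Therefore
$$\theta^2\ge\frac2\tau\Big(1+\frac\delta\alpha\Big)-1. \tag{9}$$

Let $c_1\le c_2$ be the eigenvalues of $\begin{pmatrix}\alpha&\beta\\\beta&\delta\end{pmatrix}$. Then $c_1\ge c$ and $\delta/\alpha\ge c_1/c_2$. By (8) and (9),
$$k^2\ge\frac{2c_1^2}\tau+\Big(\frac2\tau-2\Big)c_1c_2+c_1\Big(c_2+\frac1{c_2}\Big)\ge\frac{4c^2}\tau+2c(1-c)\ge\frac{4c^2}\tau.$$
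Since $|k|\le\|K\|$, this contradicts the hypothesis.

The hypothesis also holds for $I+s(C-I)$, $0\le s\le1$. By Lemma 3, no eigenvalue of $T$ meets the unit circle along this path. At $s=0$ the eigenvalues are $0$ and $1-\tau$. By continuity, $T$ is stable at $s=1$. ∎

### 5.3 Proof of Lemma 2

*Regularity.* Given $S$ and the signs, $w_S^*\ne0$ and $\gamma^*$ depend only on $\Sigma_{SS}$. Equality in the KKT condition for $i\notin S$ therefore confines the row $\Sigma_{iS}$ to at most two hyperplanes. So irregular solutions occur only on a null set.

*Limits.* Suppose the weights converge. The limit is not zero, since (3) would then give $\gamma^{(k)}\to\infty$, contradicting (2). Applying (2) at a nonzero coordinate of the limit shows that $\gamma^{(k)}$ converges. The limit satisfies the KKT conditions and the constraint. If it is regular, the sign pattern of $w^{(k)}$ equals that of $w^*$ from some time $k_0$ on.

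*Reduction to polynomials.* Fix the diagonal $d$, and let $y$ be the vector of entries $\sigma_{ij}$, $i<j$. Fix also $k_0$ and the sign patterns up to time $k_0$, the last of which has support $S$, with $|S|\ge3$, and signs $s$. There are countably many such choices of $k_0$ and patterns. By Fubini's theorem it suffices to show, for almost every $d$, that convergence to an unstable solution with these patterns occurs only for a null set of $y$.

Let $X_k$ be $(w_S^{(k)},\gamma^{(k)})$, scaled as in (4) and computed with the prescribed patterns, using the last one for all $k\ge k_0$. The entries of $X_k$ and $T$ are polynomials in $y$, and those of the fixed point $X^*$ are rational in $y$. With $v=X_{k_0}-X^*$, one has $X_{k_0+l}-X^*=T^lv$.

Let $\mu(z;y)$ be the monic polynomial in $z$ of least degree over the field $\mathbb R(y)$ such that $\mu(T;y)v=0$. It divides
$$\chi(z;y)=\det(zI-T)=\det\begin{pmatrix}z(I+L)+L^T&-a\\ \tau za^T&z-1\end{pmatrix}.$$
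By Gauss's lemma, $\chi=\mu\psi$ with both factors in $\mathbb R[y][z]$.

Outside a proper algebraic set of $y$, the polynomial $\mu(\cdot\,;y)$ is still the minimal polynomial of the vector $v(y)$. Convergence then forces its roots into the open unit disc. Moreover $\chi(z;0)=z^{|S|}(z-1+\tau)$. So if $\psi$ does not depend on $y$, its roots also lie in the open unit disc, and convergence implies stability.

*The factor $\psi$ does not depend on $y$.* The polynomial $\chi$ involves only the $\sigma_{ij}$ with $i,j\in S$, and has degree at most two in each. It is thus enough to show that $\mu$ has degree at least two in each of them.

The identity $\mu(T;y)v=0$ expresses $\mu(1;y)X^*$ as a combination of the $X_{k_0+l}$ with polynomial coefficients. Hence $\mu(1;y)\gamma^*(y)$ is a polynomial.

Now set all off-diagonal entries to zero except $\sigma_{ij}=\ell\sqrt{d_id_j}$, and put $u_k=d_k^{-1/2}$. The KKT equations give
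$$\gamma^*=\frac{2(1-\ell^2)+\lambda_1\Delta_s(\ell)}{\Delta_{\mathbf 1}(\ell)},$$
$$\Delta_s(\ell)=s_iu_i^2+s_ju_j^2-\ell(s_i+s_j)u_iu_j+(1-\ell^2)\sum_{k\in S\setminus\{i,j\}}s_ku_k^2.$$
Since $|S|\ge3$, the denominator has degree two. If $d_i\ne d_j$, its roots differ from $\pm1$. Multiplying $d$ by a scalar leaves these roots unchanged and divides $\Delta_s$ by that scalar. So the numerator and the denominator have a common root for at most two points on each such ray of diagonals. They are therefore coprime for almost every $d$.

For such $d$, the quadratic $\Delta_{\mathbf 1}$ divides the restriction of $\mu(1;y)$ to this axis. That restriction is not identically zero, because $\chi(1;0)=\tau$. Thus $\mu$ has degree at least two in $\sigma_{ij}$. ∎

### 5.4 The Extremal Covariance Matrices

Let $N=2m\ge4$. Define the symmetric matrix
$$E_{jk}=\frac{(-1)^k}{m\sin(\pi(j-k)/N)}\quad\text{if $j-k$ is odd},\qquad E_{jk}=0\quad\text{otherwise}.$$

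First, $\|E\|=1$. Indeed, with $\psi_l=\pi(2l+1-m)/m$, summing a geometric series gives, for $1\le p,q\le m$,
$$\frac{(-1)^{p-q}}{m\sin\big(\pi(2p-2q+1)/N\big)}=\frac1m\sum_{l=0}^{m-1}e^{i\psi_l(p+1/2)}e^{-i\psi_lq}.$$
The right side is the matrix of inner products between two orthonormal bases of $\mathbb C^m$. So the block of $E$ with even rows and odd columns is orthogonal.

Second, $|\sin(\pi l/N)|$ has period $N$ in $l$. Hence every absolute row and column sum of $E$ equals
$$\Omega_N=\frac1m\sum_{l=1}^m\frac1{\sin((2l-1)\pi/N)}=\frac2\pi\log N+O(1).$$
With $a=\mathbf 1/\sqrt N$ and $b_j=(-1)^{j+1}/\sqrt N$, it follows that
$$E^\sharp a=\Omega_Nb,\qquad E^\sharp b=-\Omega_Na,\qquad\|E^\sharp\|=\Omega_N. \tag{10}$$

Let $P$ be the orthogonal projection onto $V=\operatorname{span}(a,b)$, and let $Q=I-P$. For $0<\vartheta<1$ and $t>0$, put
$$G=Q+\vartheta\,QEQ,\qquad\Sigma(t)=I+tG.$$
The entry $P_{jk}$ is $2/N$ when $j-k$ is even and zero otherwise. Thus $QEQ$ has zero diagonal, and $G$ has constant diagonal $1-2/N$. The matrix $G$ vanishes on $V$, and its spectrum on $V^\perp$ lies in $[1-\vartheta,1+\vartheta]$. So $\Sigma(t)$ has equal variances and spectrum in $[1,1+2t]$.

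Next, $G-I-\vartheta E=-P-\vartheta(PE+QEP)$ has Frobenius norm at most $3\sqrt2$. The operation $\sharp$ does not increase that norm, so
$$\|G^\sharp-\vartheta E^\sharp\|\le5. \tag{11}$$

Let $\Sigma'$ be any positive multiple of $\Sigma(t)$. A large multiple makes $\Sigma=\Sigma'-\lambda_2I$ positive definite. Since $\mathbf 1$ is an eigenvector, $\mathbf 1/N$ minimizes both $w^T\Sigma'w$ and $\|w\|_1$ under the constraint. It is therefore the solution for every $\lambda_1$, and it is regular. The vector in (4) is the present $a$, and
$$C=cI+\varepsilon G,\qquad K=\varepsilon G^\sharp,\qquad c=\frac1{1+t(1-2/N)},\qquad\varepsilon=ct. \tag{12}$$
Note that $c\le1$, $\varepsilon\le2$ and $c+\varepsilon\ge1$.

### 5.5 Proof of Theorem 1

*Part (a).* I recall the truncation bound of Mathias (1993). With $\theta_k=(2k-1)\pi/N$, finite Fourier inversion gives
$$\operatorname{sign}(l)=-\frac iN\sum_{k=1}^N\cot(\theta_k/2)\,e^{il\theta_k},\qquad|l|<N.$$
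So $X^\sharp$ is a linear combination of diagonal unitary conjugates of $X$, and $\|X^\sharp\|\le\Lambda_N\|X\|$.

Subtracting a multiple of $I$ from $X$ does not change $X^\sharp$. For the full correlation matrix $X$ of $\Sigma'$, this gives
$$\|X^\sharp\|\le\tfrac12\Lambda_N(\kappa-1)\phi_{\min}(X).$$
Since $C$ is a principal submatrix of $X$, one has $\|K\|\le\|X^\sharp\|$ and $\phi_{\min}(C)\ge\phi_{\min}(X)$. Lemma 1 applies.

*Part (b), even $N$.* Choose $s\in(2,\,2+\delta/\pi)$ and $\vartheta<1$ with $\vartheta s>2$. Use Section 5.4 with $t=s/(\sqrt\tau\,\Omega_N)$. Then $\kappa\le1+2t$ satisfies the stated bound for large $N$, uniformly in $\tau$.

It remains to prove eventual instability along every sequence with $N\to\infty$ and $\tau\to\tau_0\in[0,1]$. By compactness, this yields an $N_0$ that is independent of $\tau$.

If $\tau_0>0$, then $t\to0$. By (10)–(12), condition (6) holds with $\omega=\vartheta s/\sqrt{\tau_0}$, and Lemma 4 applies.

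Now let $\tau_0=0$, and put $\omega=b^TKa$. By (10)–(12),
$$|\omega-\varepsilon\vartheta\Omega_N|\le5\varepsilon,\qquad\|QKP\|\le5\varepsilon,\qquad\|K\|\le\omega+10\varepsilon.$$
Hence $\sqrt\tau\,\omega/c\to\vartheta s$. Both $\omega/c$ and $\omega/\varepsilon$ tend to infinity, so $\omega\to\infty$ because $c+\varepsilon\ge1$.

Put $\nu=(i\omega+\xi)/c$, with $\xi$ in a compact subset of $\operatorname{Re}\xi>0$. For a complex unit vector $x\perp V$, one has $|x^*A(\nu)x|\ge1$ and
$$|x^*A(\nu)x|\ge|\nu|\big(c+(1-\vartheta)\varepsilon\big)-\|K\|\ge(1-\vartheta)\varepsilon\omega-O(1).$$
Together these bounds show that the inverse of $QA(\nu)Q$ on $V^\perp$ has norm $O(1/(\varepsilon\omega))$.

Since $C$ commutes with $P$, the Schur complement formula gives, on $V$,
$$PA(\nu)^{-1}P=\big((i\omega+\xi+1)I+PKP+R\big)^{-1},\qquad\|R\|=O(\varepsilon/\omega)\to0.$$
The operator $PKP$ has eigenvalues $\pm i\omega$ on $V$, with eigenvectors $(a\mp ib)/\sqrt2$. Therefore
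$$a^TA(\nu)^{-1}a=\frac12\Big(\frac1{\xi+1}+\frac1{\xi+1+2i\omega}\Big)+o(1).$$
Also $\tau(\nu^2-1)\to-(\vartheta s)^2$. Hence, locally uniformly in $\xi$,
$$F(\nu)\to2-\frac{(\vartheta s)^2}{2(\xi+1)}.$$
The limit vanishes at $\xi=(\vartheta s)^2/4-1>0$. Hurwitz's theorem and Lemma 3 give instability.

*Part (b), odd $N$.* Append an uncorrelated asset to the example with $N-1$ assets. This does not change $\kappa$. The minimizer of $w^T\Sigma'w$ under the constraint still has positive weights, so it solves (1). As the new variance tends to infinity, $F$ tends locally uniformly to the function of the smaller problem. A large variance therefore preserves instability. ∎

### 5.6 Proof of Theorem 2

Choose $s,\vartheta$ as in Section 5.5. Put $\omega=\vartheta s>2$ and $\Sigma_N=\Sigma(s/\Omega_N)$, and let $a,b$ be as in Section 5.4. By Lemma 4, there is $\eta_0>0$ such that any system (4) with $\tau=1$ is unstable when the sum in (6) is at most $\eta_0$ for some $b$ of norm at most one.

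*Sampling error.* Let $Z=\hat\Sigma-\Sigma_N$. For unit vectors $x,y$, both $x^TZy$ and $x^TZ^\sharp y$ have the form $\operatorname{tr}(HZ)$, with $H$ symmetric and of Frobenius norm at most one. Each is distributed as an average of $n-1$ independent centered Gaussian quadratic forms. Since $\|\Sigma_N\|\le2$, these forms have bounded subexponential norms.

Bernstein's inequality bounds each tail at level $u$ by $2\exp(-c_0n\min(u,u^2))$, with $c_0>0$ absolute. A union bound over pairs from a $1/4$-net of at most $9^N$ points (Vershynin, 2018, Sections 2.8 and 4.4) gives
$$\|Z\|+\|Z^\sharp\|\le B_0\sqrt{N/n}$$
with probability tending to one, for an absolute constant $B_0$.

Put $\hat\Sigma'=\hat\Sigma+\lambda_2I$ and $\eta=2B_0\sqrt{\rho_0}$, with $\rho_0$ small. By (10) and (11), with probability tending to one,
$$\|\hat\Sigma'-I\|\le\eta,\qquad\|\hat\Sigma^\sharp a-\omega b\|\le\eta,\qquad\|\hat\Sigma^\sharp b+\omega a\|\le\eta,\qquad\|\hat\Sigma^\sharp\|\le\omega+\eta.$$
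I work on this event.

*The active set.* Let $\hat w$ be the solution and $S$ its support. Comparing $\hat w$ with $\mathbf 1/N$ and using $\|\hat w\|_1\ge1$ gives $(1-\eta)\|\hat w\|^2\le(1+\eta)/N$. Also $1=(\mathbf 1^T\hat w)^2\le|S|\,\|\hat w\|^2$. Hence $|S|\ge(1-2\eta)N$, whatever the value of $\lambda_1$.

The restrictions of $a$ and $b$ to the complement of $S$ thus have norm at most $\sqrt{2\eta}$. Consequently
$$\hat\Sigma^\sharp_{SS}a_S=\omega b_S+O(\sqrt\eta),\qquad\hat\Sigma^\sharp_{SS}b_S=-\omega a_S+O(\sqrt\eta),$$
with constants depending only on $\omega$. Passing to the correlation matrix and to the unit vector of (4) adds errors of order $\eta$. For small $\rho_0$, the sum in (6) is therefore at most $\eta_0$, and $T$ is unstable.

Finally, $\hat\Sigma$ has a Lebesgue density because $n>N$. By Lemma 2, the weights almost surely fail to converge on this event. ∎

### 5.7 Proof of Theorem 3

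*The solution.* By uniqueness, the weights are constant within each class. In terms of the class totals $W_1+W_2=1$, the objective is
$$r(v_1W_1+v_2W_2)^2+\frac{1-r}m(v_1^2W_1^2+v_2^2W_2^2)+\lambda_1(|W_1|+|W_2|).$$
If $v_1<v_2$, its left derivative in $W_2$ at $W_2=0$ is $2rv_1(v_2-v_1)-2\lambda_1+O(1/m)$. This is positive for large $m$, so $W_2<0<W_1$. The case $v_1>v_2$ is symmetric. All assets are therefore active, and the solution is regular.

Since $\|K\|\le rN$ and $\phi_{\min}(C)=1-r$, Lemma 1 gives the stability claim.

*An equation for eigenvalues.* The vector $a$ takes two values $a_1,a_2$, with $m(a_1^2+a_2^2)=1$ and $2ma_1a_2=1-\eta$. Put
$$z=1+\epsilon,\qquad\epsilon=\frac sm,\qquad q=\frac{z(1-r)}{z-r},\qquad h=\frac\epsilon{1-q^m},$$
assuming $q^m\ne1$. Let $x$ be geometric with ratio $q$ within each class, with class totals $X_1,X_2$.

Consecutive entries of $(z(I+L)+L^T)x$ differ by $(z-r)x_{j+1}-z(1-r)x_j$, which vanishes within a class. The first entry of $x$ in class $l$ is $rhX_l/(z-r)$. So (5) reduces to
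$$r\big((1+h)X_1+X_2\big)=ga_1,\qquad r\big(zX_1+(1+h)X_2\big)=ga_2,$$
$$\epsilon g+\tau z(a_1X_1+a_2X_2)=0.$$
Setting the determinant to zero shows that $z$ is an eigenvalue of $T$ if
$$rs(h^2+2h-\epsilon)+\tau z\big(h+\eta-\tfrac12(1-\eta)\epsilon\big)=0. \tag{13}$$

Put $\ell=r/(1-r)$. For bounded $s$, Taylor expansion gives $q^m\to e^{-\ell s}$ and
$$\ell m\log|z|=-\log|q^m|+\frac{r\operatorname{Re}(s^2)}{2m(1-r)^2}+O(m^{-2}). \tag{14}$$

It suffices to prove eventual instability along every sequence with $m\to\infty$ and $m^2\tau\to\infty$. Passing to subsequences, I may assume that $m\tau$ either tends to infinity or is bounded.

*Solving for $h$.* Let $s$ range over the disc $D=\{|s-i\omega|\le\min(1,1/\ell)\}$, where $\omega$ is a large constant chosen below. Substituting $h=\epsilon/2+\tau y$ in (13) gives
$$rs\tau y^2+(2rs+rs\epsilon+\tau z)y+z\eta(1+\epsilon/2)+\frac{rs\epsilon^2}{4\tau}=0.$$
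Here $\epsilon^2/\tau\to0$. For $\omega$ large and then $m$ large, the quadratic formula gives a root that is analytic on $D$ and satisfies
$$y=-\frac{\eta}{2rs}\big(1+O(1/\omega)\big).$$
The implied constant depends only on $r$ and $\eta$. Thus
$$\xi(s):=\frac{2\tau y}\epsilon=\frac{m\tau\eta}{r\omega^2}\big(1+O(1/\omega)\big).$$
Since $h=\epsilon(1+\xi)/2$, the number $z$ is an eigenvalue whenever
$$q^m=\frac{\xi-1}{\xi+1}. \tag{15}$$
At such a point,
$$-\log|q^m|=\tfrac12\log\Big(1+\frac{4\operatorname{Re}\xi}{|\xi-1|^2}\Big).$$

*Case $m\tau\to\infty$.* Take $\ell\omega\in2\pi\mathbb Z$. The right side of (15) tends to one uniformly on $D$, so Hurwitz's theorem gives solutions $s\to i\omega$. At these solutions, $-\log|q^m|=(2+o(1))\operatorname{Re}(1/\xi)$. By (14) and $\tau\le1$,
$$\liminf\ \ell m^2\log|z|\ \ge\ r\omega^2\Big(\frac2\eta-\frac1{2(1-r)^2}-O(1/\omega)\Big).$$
This is positive for large $\omega$, because $\eta<4(1-r)^2$.

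*Case $m\tau$ bounded.* Take $\ell\omega\in\pi+2\pi\mathbb Z$. On the boundary of $D$, the quantity $|e^{-\ell s}+1|$ has a positive lower bound that is independent of $\omega$. For large $\omega$, the function $\xi$ is uniformly small, so Rouché's theorem gives a solution of (15) in $D$. There $-\log|q^m|\ge c_0m\tau$ for a constant $c_0>0$. Since $1/m=o(m\tau)$, equation (14) again gives $|z|>1$. ∎

### 5.8 Proof of Theorem 4

Let $H=I-(I+L)^{-1}C$. The local error recursion is
$$x_k=H^Jx_{k-1}+g_{k-1}(I-H^J)C^{-1}a,\qquad\sum_l\alpha_lg_{k-l}=-\sum_l\beta_la^Tx_{k-l}.$$
Put $\alpha(z)=\sum\alpha_lz^{-l}$ and $\beta(z)=\sum\beta_lz^{-l}$. If $\beta(1)=0$, then $x_k=C^{-1}a$, $g_k=1$ is a constant trajectory for every problem. So assume $\beta(1)\ne0$.

A trajectory proportional to $z^k$, with $|z|>1$, exists if
$$\alpha(z)+\beta(z)\Pi(z)=0,\qquad\Pi(z)=a^T(zI-H^J)^{-1}(I-H^J)C^{-1}a. \tag{16}$$
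Its real or imaginary part is then an unbounded real trajectory.

Fix $\omega>0$, and use Section 5.4 with $\vartheta=1/2$ and $t=2\omega/\Omega_N$. Then $\kappa\le1+4\omega/\Omega_N$, and (6) holds. Since $I+L=(I+C+K)/2$ has an inverse of norm at most two, the vector $v=a-ib$ satisfies
$$Hv=\frac{i\omega}{2+i\omega}\,v+o(1).$$
The map $H$ is a coordinate descent sweep for $x^TCx$ and does not increase that form. As $C\to I$, the matrices $(zI-H^J)^{-1}$ are uniformly bounded on compact subsets of $|z|>1$. Put $u=1-(i\omega/(2+i\omega))^J$. Locally uniformly on $|z|>1$,
$$\Pi(z)\to\Pi_\omega(z)=\frac12\Big(\frac u{z-1+u}+\frac{\bar u}{z-1+\bar u}\Big)=\frac{(z-1)\operatorname{Re}u+|u|^2}{(z-1)^2+2(z-1)\operatorname{Re}u+|u|^2}.$$

It remains to choose $\omega$. Near $z=1$,
$$\alpha(z)/\beta(z)=c_0(z-1)^j\big(1+O(z-1)\big)$$
for some $c_0\ne0$ and integer $j\ge1$. As $\omega\to\infty$, one has $u=2J/(i\omega)+O(\omega^{-2})$. With $z=1+\omega^{-2/(j+2)}\xi$, it follows that
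$$\omega^{2j/(j+2)}\Big(\frac{\alpha(z)}{\beta(z)}+\Pi_\omega(z)\Big)\to c_0\xi^j+\frac{4J^2}{\xi^2}$$
locally uniformly on $\operatorname{Re}\xi>0$.

The $j+2\ge3$ zeros of the limit are equally spaced on a circle about the origin, so one has positive real part. By Hurwitz's theorem, $\alpha+\beta\Pi_\omega$ has a zero with $|z|>1$ for some large $\omega$. This function is not identically zero, since it tends to one at infinity. Fix that $\omega$ and let $N\to\infty$. A second application of Hurwitz's theorem gives a solution of (16). ∎

### 5.9 Proof of Proposition 1

I use the standard eigenvalue argument for a symmetric inner solver (see Zulehner, 2002). Near a regular solution, the two sweeps give
$$x^+=x+M^{-1}(ga-Cx),\qquad M=(I+L)(I+L^T)=C+LL^T.$$
An eigenvector of the iteration satisfies $(z-1)Mx+Cx=ga$ and $(z-1)g=-\tau za^Tx$. The first equation forces $x\ne0$, and $z\ne1$ as in Lemma 3.

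Put $\mu=x^*Mx$, $c=x^*Cx$ and $\beta=\tau|a^Tx|^2$. Then $\mu\ge c>0$, and $z$ is a root of
$$p(z)=\mu(z-1)^2+c(z-1)+\beta z.$$
If $\beta=0$, then $z=1-c/\mu\in[0,1)$.

Otherwise $p(1)>0$ and $0\le p(0)<\mu$. The identity
$$4M-2C=I+(I+2L)(I+2L)^T,$$
together with $\beta\le\|x\|^2$, gives
$$p(-1)=4\mu-2c-\beta\ge\|(I+2L)^Tx\|^2>0.$$
By the Schur–Cohn test for real quadratics, both roots of $p$ lie in the open unit disc. ∎
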